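# Is E-ROBOT dimension-free? Sharp contamination errors for robust optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic-regularized robust optimal transport (E-ROBOT) truncates the transport cost to resist outliers and adds an entropy penalty to avoid the curse of dimensionality. We determine how far it achieves both aims at once. For a Gaussian mean in dimension $d$, with $n$ observations and a proportion $\eta$ of outliers that is not too small, the error under the best joint choice of the two tuning parameters has exact order $\eta\sqrt d\,n^{-2/d}$. For fixed $\eta$, a bounded error therefore requires $d^{d/4+o(d)}$ observations, and this number suffices. Reshaping the truncation helps only in part: up to exponential sample sizes, the best nondecreasing function of the distance gives an error of order $\sqrt\eta\,d^{1/4}$. However, the obstruction is not inherent in optimal transport. We construct a translation-invariant metric, lying between two truncated Euclidean costs, whose estimator attains the minimax rate $\eta+\sqrt{d/n}$.

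## 1 Introduction

### 1.1 Related work

Parameter estimation by minimizing a transport distance was studied by Bassetti et al. (2006) and Bernton et al. (2019). It has two weaknesses: remote observations weigh heavily on the loss, and the empirical loss converges slowly in high dimension.

Robust optimal transport (ROBOT) treats the first by capping the cost at a level $2\lambda$ (Mukherjee et al., 2021; Ma et al., 2023). An entropy penalty with weight $\varepsilon$ treats the second, since for bounded costs the loss then converges at rate $n^{-1/2}$ (Rigollet and Stromme, 2022; see also González-Sanz et al., 2026). La Vecchia and Liu (2025) combine the two devices in E-ROBOT and propose it as a dimension-free tool for robust statistics. They leave open the behaviour of the resulting estimator and the joint choice of $\lambda$ and $\varepsilon$.

In robust statistics, "dimension-free" also concerns the damage that outliers can do. For a Gaussian mean under contamination $\eta$, the minimax error is $\eta+\sqrt{d/n}$ (Chen et al., 2018), and its first term does not involve $d$. Classical procedures such as the geometric median incur $\eta\sqrt d$ instead (Diakonikolas et al., 2016; Lai et al., 2016).

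To our knowledge, the position of transport estimators on this scale has not been determined. Ma et al. (2023) prove consistency and bound the effect of outliers on the value of the loss. Nietert, Cummings and Goldfeld (2022, 2023) find an unavoidable factor $\sqrt d$ when the error is itself measured in Wasserstein distance, which does not settle the question for a parameter. Chérief-Abdellatif and Alquier (2022) give an upper bound of order $\eta\sqrt d$ for Gaussian-kernel maximum mean discrepancy. Dimension-free guarantees exist for max-sliced distances (Nietert, Goldfeld, Sadhu and Kato, 2022), which add an optimization over projections. Other robust transport losses continue to appear (Jacobs et al., 2026; Cardoso-Perelló and González-Sanz, 2026).

### 1.2 Our contributions and a preview of the results

The table gives the smallest error attainable within three classes of costs. In each row the regularization is optimized too, and all choices may depend on $n$, $d$ and $\eta$. The ranges of validity are stated in §3.

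| Class of costs | Smallest error | Result |
|---|---|---|
| Truncated distances (E-ROBOT) | $\eta\sqrt d\,n^{-2/d}$ | Theorem 1 |
| Nondecreasing functions of the distance, $n\le e^{d/C}$ | $\sqrt\eta\,d^{1/4}$ | Theorem 3 |
| Translation-invariant metrics | $\eta+\sqrt{d/n}$ | Theorem 4 |

Thus the curse of dimensionality, which regularization removes from the rate of the loss, returns in the contamination error. Theorem 1 also gives a rate-optimal tuning rule. The last two rows show that dimension-free robustness is possible for a single transport problem, but not for the usual costs.

§2 fixes the framework, §3 states the results, §4 illustrates the rate, and §5 lists open questions. All proofs are in Appendix A. They use no result of La Vecchia and Liu (2025).

## 2 E-ROBOT and Huber's model

### 2.1 The loss

For a cost $c:\mathbb R^d\to\mathbb R$ and $\varepsilon\in[0,\infty]$, let
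$$
W_{\varepsilon,c}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c(x-y)\,d\pi+\varepsilon H(\pi\,\|\,\mu\otimes\nu).
$$
Here $\Pi(\mu,\nu)$ is the set of couplings, $H$ is the relative entropy, and $\infty\cdot0=0$. E-ROBOT uses
$$
c_\lambda(v)=\min(\|v\|,2\lambda),\qquad \lambda\in(0,\infty].
$$
The choice $\varepsilon=0$ gives ROBOT, while $\varepsilon=\infty$ allows only the product coupling.

### 2.2 The estimator and its error

Write $\gamma_\theta=\mathcal N(\theta,I_d)$ and $\gamma=\gamma_0$. We observe $X_1,\dots,X_n$, i.i.d. from $(1-\eta)\gamma_{\theta_0}+\eta Q$, where $Q$ is arbitrary and $0\le\eta\le1/4$. With $\mu_n$ their empirical measure, the estimator minimizes
$$
L(\theta)=W_{\varepsilon,c}(\mu_n,\gamma_\theta),\qquad\theta\in\mathbb R^d.
$$
The Sinkhorn divergence subtracts $\frac12W_{\varepsilon,c}(\mu_n,\mu_n)+\frac12W_{\varepsilon,c}(\gamma_\theta,\gamma_\theta)$ from $L(\theta)$. Neither term depends on $\theta$. For $c=c_\lambda$, we are therefore studying exactly the minimum robust Sinkhorn estimator of La Vecchia and Liu (2025, §5).

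The *contamination error* $\mathcal E(c,\varepsilon)$ is the infimum of all $\delta$ with the following property: for every $Q$, with probability at least $3/4$, $L$ has a minimizer and all its minimizers lie within $\delta$ of $\theta_0$. Our lower bounds do not exploit ties. For nonconstant costs they show that *no* minimizer is close to $\theta_0$.

## 3 Main results: the price of dimension under contamination

Below, $C$, $C_0$ and $d_0$ are absolute constants, and
$$
\kappa=d^{1/4}n^{-1/d}.
$$

### 3.1 The best tuning of E-ROBOT

**Theorem 1.** *Let $d\ge d_0$ and $d^2\le n\le d^d$.*

*(i) If $\eta\kappa\ge\ln^2d$, then for all $\lambda\in(0,\infty]$ and $\varepsilon\in[0,\infty]$,*
$$
\mathcal E(c_\lambda,\varepsilon)\ge\eta\kappa^2/C.
$$

*(ii) For every $\eta\le1/4$, the choice*
$$
\varepsilon=0,\qquad 4\lambda^2=d\,n^{-2/d}+C_0(\kappa^4+\kappa^2\ln d)\tag{1}
$$
*gives $\mathcal E(c_\lambda,0)\le C(1+\eta\kappa^2+\eta\kappa\sqrt{\ln d})$.*

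*In particular, in the range of (i),*
$$
\inf_{\lambda,\varepsilon}\mathcal E(c_\lambda,\varepsilon)\asymp\eta\sqrt d\,n^{-2/d}.
$$

The rule (1) does not require knowledge of $\eta$. In the range of (i), no positive $\varepsilon$ improves its order.

**Corollary 2.** *Fix $\eta\in(0,1/4]$ and a sufficiently large constant $M$. Let $n^*(d)$ be the least $n\ge d^2$ for which some pair $(\lambda,\varepsilon)$ gives $\mathcal E(c_\lambda,\varepsilon)\le M$. Then $n^*(d)=d^{d/4+o(d)}$.*

*Remark 1.* The exponent comes from lossy compression. A sample of $n$ standard Gaussian points can be transported to $\gamma$ at squared distance about $2d(1-\sqrt{1-n^{-2/d}})$. A suitably shrunken cloud achieves $d\,n^{-2/d}$, which is smaller by an amount of order $\kappa^4$. Outliers arranged as such a cloud can be displaced by a distance of order $\kappa^2$ and still be cheaper to transport than the clean data. A truncation that keeps the clean data must then keep these outliers too.

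The second expression is Shannon's distortion-rate function. The first appears in information-constrained transport (Bai et al., 2023). Lemmas 5 and 6 are finite-sample forms of the corresponding converse and soft-covering arguments (Han and Verdú, 1993; Cuff, 2013).

### 3.2 Other functions of the distance

Let $\mathcal M$ be the class of costs $c(v)=\rho(\|v\|)$ with $\rho$ nondecreasing and $\sup_r\{\rho(r+1)-\rho(r)\}<\infty$. No continuity is required. The class contains all truncated powers of the distance, the Huber and Tukey costs, and the negatives of the Gaussian and Laplace kernels.

**Theorem 3.** *Let $d\ge d_0$, $d^2\le n\le e^{d/C}$ and $d^{-1/2}\ln^3d\le\eta\le1/4$. Then*
$$
\inf_{c\in\mathcal M,\ \varepsilon\in[0,\infty]}\mathcal E(c,\varepsilon)\asymp\sqrt\eta\,d^{1/4}.
$$

The upper bound is elementary and uses the product coupling. The substance is the lower bound: optimizing over couplings gains at most a constant factor over the best product-coupling estimator.

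### 3.3 A dimension-free metric

One might expect Theorem 3 to extend to all costs. It does not.

**Theorem 4.** *Let $d\ge2$ and $n\ge Cd$. There exist $\lambda,\varepsilon_0>0$ and a function $c$, depending only on $n$ and $d$, such that:*

*(i) $c(x-y)$ is a metric on $\mathbb R^d$, and $c_\lambda\le c\le c_{2\lambda}$;*

*(ii) for all $\eta\le1/4$ and $\varepsilon\in[0,\varepsilon_0]$,*
$$
\mathcal E(c,\varepsilon)\le C\big(\eta+\sqrt{d/n}\big).
$$

*Remark 2.* The cost is raised on a sparse set of displacements. This makes the transport value record, in every direction, the position of the median of the projected data. The estimator then imitates a projection estimator in the spirit of Tyler (1994). The construction is probabilistic and relies on extremely small differences in the loss. It establishes what transport can do and is not a practical algorithm.

## 4 Numerical illustration

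The table evaluates the factor $\kappa^2$ of Theorem 1 and the leading term of Corollary 2. These are values of the formulas, without constants, and not simulations.

| $d$ | $\kappa^2$ at $n=10^6$ | $\kappa^2$ at $n=10^{12}$ | $d^{d/4}$ |
|---|---|---|---|
| 50 | 4.1 | 2.3 | about $10^{21}$ |
| 100 | 7.6 | 5.8 | $10^{50}$ |
| 1000 | 30.8 | 29.9 | $10^{750}$ |

## 5 Conclusion and possible developments

A root-$n$ rate for a bounded transport loss does not make its minimizer robust in a dimension-free sense, even in the Gaussian location model. Several questions remain.

(i) *Small contamination.* Our lower bounds require $\eta$ to exceed a negative power of $d$. The sharp errors for smaller $\eta$ are not determined here.

(ii) *Very large samples.* Theorem 3 stops at $n=e^{d/C}$. We do not know whether some cost in $\mathcal M$ beats the threshold of Corollary 2.

(iii) *Usable metrics.* Can Theorem 4 hold for a metric with convex balls, or for a loss computed only to polynomial accuracy?

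## Appendix A Proofs

### A.1 Preliminary lemmas

By equivariance, take $\theta_0=0$. Observations drawn from $\gamma$ are *inliers*, the others are *outliers*, and $\hat\eta$ is the fraction of outliers. The absolute constant $C$ may change from line to line. We write $B(a,r)$ for a ball and $B_r=B(0,r)$. "With high probability" (w.h.p.) means with probability at least $0.99$; each proof uses fewer than twenty such events.

In §A.1–A.4, $d$ is large and $d^2\le n\le d^d$, so $|\hat\eta-\eta|\le C/d$ w.h.p. We set $\ell=\ln d$ and $\xi=\ell/\sqrt d$. A quantity is *negligible* if it is at most $e^{-\ell^2/C}$.

We use the following standard facts.

- **(F1)** If $Z\sim\gamma$, then $\mathbb P\big(\big|\|Z-a\|-\sqrt{\|a\|^2+d}\big|>t+1\big)\le2e^{-t^2/2}$.
- **(F2)** For $m$ i.i.d. points, w.h.p. the empirical and true masses of all balls and half-spaces differ by at most $C\sqrt{d/m}$ (Vapnik–Chervonenkis).
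- **(F3)** A cap of angular radius $\alpha\le\pi/2$ in the unit sphere of $\mathbb R^m$ has normalized measure at most $\sin^{m-1}\alpha$.
- **(F4)** If $R>r$ and $d\ge9$, then $B_R$ can be covered by at most $Cd^{5/2}(R/r)^d$ balls of radius $r$ (Rogers, 1963).
- **(F5)** If $0\le\phi\le1$, $\int\phi\,d\gamma\le e^{-a^2/2}$ and $\|\theta\|\le a$, then $\int\phi\,d\gamma_\theta\le e^{-(a-\|\theta\|)^2/2}$ (Hölder's inequality).

Every atom of $\mu_n$ has mass at least $1/n$. Hence each $\pi\in\Pi(\mu_n,\gamma_\theta)$ has a density $f\le n$ with respect to $\mu_n\otimes\gamma_\theta$.

Put $s_n=dn^{-2/d}=\sqrt d\,\kappa^2$. For $s\in[s_n,d]$, define
$$
t(s)=\sqrt{1-s/d},\qquad I(s)=\frac d2\ln\frac ds,\qquad q(s)=2d(1-t(s)).
$$
Then $I(s)\le\ln n$ and $s\le q(s)\le s+s^2/d$.

**Lemma 5.** *Let $\pi\in\Pi(\mu_n,\gamma_\theta)$, and let $P$ be the orthogonal projection onto a linear hyperplane. There is a function $s(x,y)\in[s_n,d]$ with $H(\pi\|\mu_n\otimes\gamma_\theta)\ge\int I(s)\,d\pi$ such that, outside a set of $\pi$-mass $d^{-9}$:*

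*(a) $\|P(x-y)\|^2\ge(1-C\xi)s$;*

*(b) $\|P(x-y)\|^2\ge(1-C\xi)q(s)$ whenever $\|P(x-\theta)\|^2\ge(1-\xi)d$.*

*Proof.* Define $s$ by $I(s)=(\ln f-1)_+$. Since $f\ln f-f+1\ge f(\ln f-1)_+$,
$$
H(\pi\|\mu_n\otimes\gamma_\theta)\ge\int(\ln f-1)_+\,d\pi.\tag{2}
$$
Put $a=P(x-\theta)$ and $b=P(y-\theta)$. Let $T$ be the positive part of the cosine of their angle, with $T=0$ if $a=0$. By (F3), $U=(1-T^2)^{(d-2)/2}$ is stochastically larger than a uniform variable under $\mu_n\otimes\gamma_\theta$. Therefore
$$
\pi(fU\le d^{-12})\le\int_0^1\min(n,d^{-12}/u)\,du\le d^{-10}.
$$
Outside this set $U\ge e^{-1}d^{-12}(s/d)^{d/2}$. As $s/d\ge d^{-2}$, we obtain $1-T^2\ge(1-\zeta)s/d$ with $\zeta=C\ell/d$.

With $t=t(s)$, this reads $T^2\le t^2+\zeta(1-t^2)$. Treating $t\le1/2$ and $t>1/2$ separately gives $1-T\ge(1-2\sqrt\zeta)(1-t)$. Also $\|b\|^2\ge(1-\xi)d$ outside a negligible set. Both claims now follow from
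$$
\|a-b\|^2\ge\max\{\|b\|^2(1-T^2),\ 2\|a\|\|b\|(1-T)\}.\qquad\square
$$

**Lemma 6.** *Fix $s\in[s_n,d]$. Let $\nu_m$ be the empirical measure of $m\ge n/d$ i.i.d. points $Z_i\sim\gamma$. W.h.p. there is $\pi\in\Pi(\nu_m,\gamma)$ with $H(\pi\|\nu_m\otimes\gamma)\le I(s)$ and*
$$
\int\|z-y\|^2d\pi\le(1+C\xi)q(s),\qquad\int\|t(s)z-y\|^2d\pi\le(1+C\xi)s.
$$

*Proof.* Let $t=t(s)$ and $t'=t-\xi(1-t)$. If $t'\le0$, then $t\le\xi$ and the product coupling works.

Otherwise $t\ge\xi/2$. Let $(Z,Y)$ be jointly Gaussian with marginals $\gamma$ and cross-covariance $t'I_d$. Let $w$ be its density with respect to $\gamma\otimes\gamma$. Then $\ln w(Z,Y)$ has the law of $-\frac d2\ln(1-t'^2)+t'\langle G,G'\rangle$, with $G,G'$ independent standard Gaussian vectors. Moreover,
$$
I(s)+\frac d2\ln(1-t'^2)\ge\frac d2\,\frac{t^2-t'^2}{1-t'^2}\ge\frac{t\ell\sqrt d}8\ge\frac{\ell^2}{16}.
$$
Thus, except with negligible probability,
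$$
\ln w\le I(s)-\ell^2/32,\qquad\|Z-Y\|^2\le(1+C\xi)q(s),\qquad\|tZ-Y\|^2\le(1+C\xi)s.
$$
Let $\bar w$ equal $w$ where these inequalities hold, and $0$ elsewhere. Put $S(y)=m^{-1}\sum_i\bar w(Z_i,y)$. Its variance is at most $\sup\bar w/m\le de^{-\ell^2/32}$. Hence $\beta=\int(1-S)_+d\gamma$ has negligible expectation, and is negligible w.h.p.

The measure with density $\bar w/\max(1,S)$ with respect to $\nu_m\otimes\gamma$ has mass $1-\beta$, and its marginals are dominated by $\nu_m$ and $\gamma$. Complete it by coupling the residual marginals independently. By convexity, the resulting plan has entropy at most
$$
(1-\beta)\ln\frac{\sup\bar w}{1-\beta}+2\beta\ln\frac1\beta\le I(s).
$$
By Cauchy–Schwarz, the residual part adds at most $Cd\sqrt\beta\le\xi s$ to each quadratic cost, w.h.p. $\square$

### A.2 Proof of Theorem 1(i)

For $R>0$, define
$$
\Lambda(R)=\min_{Rn^{-1/d}\le r\le R}\{r+\varepsilon d\ln(R/r)\}.
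$$
This function is continuous and increases strictly from $0$ to $\infty$. The minimizer $r(R)$ is the point of the interval nearest to $\varepsilon d$. So $r(R)$ is nondecreasing and $r(R)/R$ is nonincreasing.

Put $s_*=r(\sqrt d)^2\in[s_n,d]$ and $R_*^2=d+s_*/100$. By construction,
$$
\varepsilon d\le\sqrt{s_*}\ \text{ unless }s_*=d,\qquad\varepsilon d\ge\sqrt{s_*}\ \text{ unless }s_*=s_n.\tag{3}
$$

#### Case 1: $2\lambda\ge\Lambda(R_*)$

Here a displaced cloud of outliers pulls the estimator. Let $\Delta=s_*/(11\sqrt d)\ge\kappa^2/11$, and define
$$
A(a)=\min_{s\in[s_n,d]}\{\sqrt{a+s}+\varepsilon I(s)\},\qquad B=\min_{s\in[s_n,d]}\{\sqrt{q(s)}+\varepsilon I(s)\}.
$$
For $0\le a\le a'\le\Delta^2$, four properties hold.

1. *$A(a')\le2\lambda$.* Take $r=r(R_*)$ and $s=r^2d/R_*^2$. Then $r^2-s\ge s_*^2/(101d)\ge\Delta^2$, so $A(a')\le\Lambda(R_*)$.
2. *$A(a')$ and $B$ are at most $C\ell\sqrt{s_*}$.* Take $s=s_*$ and use (3).
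3. *$A(a')-A(a)\ge(a'-a)/(7\sqrt{s_*})$.* It suffices to show that a minimizer $s'$ for $A(a')$ is at most $9s_*$. If $x=\sqrt{s'/s_*}>1$, comparison with $s_*$ and (3) give $x\le\sqrt2+\ln x$, so $x\le3$.
4. *A minimizer for $B$ is at least $e^{-4}s_*$.* By (3), a smaller admissible $s$ has $\varepsilon(I(s)-I(s_*))>2\sqrt{s_*}>\sqrt{q(s_*)}$.

Let $\delta=\alpha\eta\Delta$, where $\alpha$ is a small absolute constant. The hypothesis gives $\eta\delta\ge\alpha\ell^4/11$. Set
$$
a=(\Delta-3\delta)^2+1,\qquad a'=(\Delta-\delta-\ell)^2,
$$
so that $a'-a\ge\delta\Delta$. Let $P$ project onto $e_1^\perp$, and let $s$ attain $A(a)$. We take $Q$ to be the law of $\Delta e_1+t(s)PZ$, with $Z\sim\gamma$.

*The loss near the truth.* By (F1) and (F2), w.h.p. and for all $\theta$, at most a fraction $\xi$ of the inliers have $\|P(x-\theta)\|^2<(1-\xi)d$. If $\|\theta\|\le\delta$, then $|y_1|\le\delta+\ell$ outside a negligible set, and every outlier has $x_1=\Delta$. Lemma 5 and properties 1 and 2 yield
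$$
\inf_{\|\theta\|\le\delta}L(\theta)\ge(1-\hat\eta)\min(2\lambda,B)+\hat\eta A(a')-C\xi\ell\sqrt{s_*}.
$$

*The loss at $3\delta e_1$.* Couple the inliers and the outliers separately to $\gamma_{3\delta e_1}$, using translates of the plans in Lemma 6. For the inliers, use a minimizer for $B$ if $B\le2\lambda$, and the product coupling otherwise. Then mix the two plans.

Relative entropy is jointly convex and does not increase under maps. The first coordinate of the inlier mean is at most $1$ in absolute value w.h.p., so the translation adds at most $C\delta^2$ to the inliers' mean squared distance. Jensen's inequality and properties 2 and 4 give
$$
L(3\delta e_1)\le(1-\hat\eta)\min(2\lambda,B)+\hat\eta A(a)+C\delta^2/\sqrt{s_*}+C\xi\ell\sqrt{s_*}.
$$
Since $\xi s_*=11\ell\Delta$, property 3 implies
$$
\sqrt{s_*}\Big(\inf_{\|\theta\|\le\delta}L(\theta)-L(3\delta e_1)\Big)\ge\frac{\eta\delta\Delta}{14}-C\delta^2-C\ell^2\Delta.
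$$
This is positive for $\alpha$ small and $d$ large. Hence no minimizer lies in $B_\delta$.

#### Case 2: $2\lambda=\Lambda(R_0)$ with $R_0<R_*$

Here the estimator prefers a remote cloud of outliers to the clean data. Put
$$
r_0=r(R_0),\qquad N_0=(R_0/r_0)^d\le n,\qquad R_1=(1-\ell^2/d)\min(R_0,\sqrt d).
$$
Let $g(r)=(2\lambda-r)_+$, and call $G(\theta)=2\lambda-L(\theta)$ the *gain*. For $0<R\le\sqrt d$, write
$$
h(R)=(R^2/d)^{d/2}e^{(d-R^2)/2}=e^{-\psi(R)^2/2},\qquad\psi\ge0.
$$
Stirling's formula and Chernoff's bound give $h(R)/(C\sqrt d)\le\gamma(B_R)\le h(R)$. The inequality $\ln u\le u-1$ gives $\psi(R)\le d/R-R$, and hence $\psi'\le-1$.

Take $\delta=\alpha\kappa^2$ with $\alpha\le1/30$ small. We construct a finitely supported $Q$, located around a remote point $z$, such that w.h.p.
$$
G(z)\ge2\lambda\,d^{-4}h(R_1),\qquad\sup_{\|\theta\|\le\delta}G(\theta)\le6\lambda\,e^{-\ell^2/2}h(R_1).\tag{4}
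$$
These inequalities exclude minimizers from $B_\delta$.

*The gain at $z$.* Let $r_1=(1-1/d)r_0$. Then $g(r_1)=r_0/d+\varepsilon\ln N_0$, and $r_0/d\ge2\lambda/d^2$ because $2\lambda\le R_0\le dr_0$.

If $R_1\le r_1$, which includes the case $\varepsilon=\infty$, let $Q$ be the point mass at $z$. The product coupling gives $G(z)\ge\hat\eta\,\gamma(B_{R_1})r_0/d$.

Otherwise, use (F4) to partition $B_{R_1}$ into $N\le N_0d^{-10}$ sets $D_j\subset B(a_j,r_1)$, with distinct $a_j$. Let $Q$ give mass at least $\frac12(\gamma(D_j)+1/N)$ to $z+a_j$. Each expected count exceeds $d^9$. By Chernoff's bound, w.h.p. every $z+a_j$ has $\mu_n$-mass at least $\frac\eta4(\gamma(D_j)+1/N)$.

Send the fraction $\eta/4$ of $\gamma_z$ on $z+D_j$ to $z+a_j$. This partial plan has density at most $N$ and mass $m=\eta\gamma(B_{R_1})/4$. Complete it to a plan $\pi$ by coupling the residual marginals independently, which adds density at most $1/(1-m)$. With $E=\bigcup_j\{z+a_j\}\times(z+D_j)$,
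$$
H(\pi\|\mu_n\otimes\gamma_z)\le\pi(E)\ln(N+2)+2m\le\pi(E)\ln N_0.
$$
Therefore $G(z)\ge\pi(E)\{g(r_1)-\varepsilon\ln N_0\}\ge mr_0/d$. In both situations the first half of (4) follows, since $\eta\ge d^{-1/4}$.

*The gain near the truth.* Define $k(r)=\min(n,e^{g(r)/\varepsilon})$ for $r<2\lambda$, and $k(r)=0$ otherwise. By (2),
$$
G(\theta)\le2\lambda\sup_\pi\pi\{f\le e\,k(\|x-y\|)\}.
$$
The outliers' contribution to this mass tends to zero as $\|z\|\to\infty$, uniformly over $B_\delta$. For any $R\ge0$, the inliers' contribution is at most
$$
M(\theta)=\frac1n\#\{\text{inliers in }B_R\}+\int\phi\,d\gamma_\theta,
$$
where
$$
\phi(y)=\min\Big\{1,\ 1_{B_R}(y)+\frac en\sum_{\text{inliers outside }B_R}k(\|X_i-y\|)\Big\}.
$$
It suffices to prove $\sup_{B_\delta}M\le2e^{-\ell^2/2}h(R_1)$ for some $R$.

We first claim that
$$
k(r)\le N_0e^{d(1-r/r_0)}.\tag{5}
$$
For $r<2\lambda$ and $\varepsilon>0$ we have $e^{g(r)/\varepsilon}=N_0e^{(r_0-r)/\varepsilon}$, which proves (5) if $\varepsilon d=r_0$. If $\varepsilon d>r_0$, then $r_0=2\lambda$, so only $r<r_0$ matters and the same identity suffices. If $\varepsilon d<r_0$, then $N_0=n$; use $k\le n$ for $r\le r_0$ and the identity for $r>r_0$. For $\varepsilon=0$, $k$ vanishes beyond $r_0$.

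The integral of the right side of (5) over $\mathbb R^d$ is at most $V=C(2\pi eR_0^2/d)^{d/2}$. After normalization, its radial law is Gamma with shape $d$ and mean $r_0$, which gives mass at most $e^{-d/6}$ to $[0,r_0/2]$. Since $r_0^2\le1.01d$,
$$
\int k(\|v\|)\,dv\le V,\qquad\int k(\|v\|)e^{-\|v\|^2/8}dv\le2Ve^{-r_0^2/32}.\tag{6}
$$

Suppose first that $R_0^2<0.6d$, and take $R=0$. For $\theta\in B_\delta$, the density of $\gamma_\theta$ is at most $(2\pi)^{-d/2}e^{-0.45\|y\|^2+5\delta^2}$. By (6),
$$
\mathbb E\sup_{B_\delta}M\le eV(2\pi)^{-d/2}1.9^{-d/2}e^{5\delta^2}\le Ch(R_0)e^{R_0^2/2+5\delta^2}1.9^{-d/2}\le Ch(R_0)e^{-d/100}.
$$
As $h(R_0)\le e^{2\ell^2}h(R_1)$, Markov's inequality gives the required bound.

Suppose now that $R_0^2\ge0.6d$, and take $R^2=R_0^2e^{-r_0^2/(16d)}\ge d/2$. If $R_0\le\sqrt d$, then $r_0^2\ge0.6s_*$. If $R_0>\sqrt d$, then $r_0^2\ge s_*$ and $R^2\le de^{-s_*/(20d)}$. In either case $R_1^2-R^2\ge s_*/C$, because $s_*\ge\sqrt d\gg\ell^2$. Hence
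$$
\psi(R)-\psi(R_1)\ge R_1-R\ge\kappa^2/C.\tag{7}
$$
Let $Z,Z'\sim\gamma$ be independent, and put $v=Z-Z'$. Then $\|Z\|^2+\|Z'\|^2=\|v\|^2/2+\chi^2_d$, with independent summands. For $\tau=2R^2/d\in[1,2]$, Chernoff's bound gives
$$
\mathbb P(\|Z\|,\|Z'\|>R\mid v)\le\tau^{d/2}e^{d/2-R^2}e^{\|v\|^2/8}.
$$
The density of $v$ is $(4\pi)^{-d/2}e^{-\|v\|^2/4}$. So (6) yields
$$
\mathbb E\big[k(\|v\|);\ \|Z\|,\|Z'\|>R\big]\le Ce^{-r_0^2/32}(R_0/R)^dh(R)^2=Ch(R)^2.
$$
Thus $\mathbb EM(0)\le Ch(R)$, and w.h.p. $M(0)\le e^{-(\psi(R)-\ell)^2/2}$. By (F5), (7) and $\kappa^2\ge\ell^4$, for $\alpha$ small,
$$
\sup_{B_\delta}M\le2e^{-(\psi(R)-\ell-\delta)^2/2}\le2e^{-(\psi(R_1)+\ell)^2/2}\le2e^{-\ell^2/2}h(R_1).
$$
This proves (4) and part (i). $\square$

### A.3 Proof of Theorem 1(ii) and Corollary 2

Put $\Delta^2=\kappa^4+\kappa^2\ell=s_n^2/d+\xi s_n\le2s_n$. Then (1) reads $4\lambda^2=s_n+C_0\Delta^2$.

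Let $r_-^2=(1-C\xi)s_n$ and $r_+^2=(1+C\xi)q(s_n)$, with the constants of Lemmas 5 and 6. We have
$$
r_+-r_-\le\frac{C\Delta^2}{\sqrt{s_n}},\qquad2\lambda-r_-\ge\frac{C_0\Delta^2}{2\sqrt{(1+2C_0)s_n}}.
$$
Fix $C_0$ so large that $2\lambda-r_+\ge0.9(2\lambda-r_-)$. Then $2\lambda\le Cr_-$ and $2\lambda-r_-\ge\xi\lambda/C$.

W.h.p. $\hat\eta\le0.26$, and Lemma 6 applied to the inliers gives
$$
2\lambda-L(0)\ge0.74(2\lambda-r_+).
$$
The function $L$ is Lipschitz and tends to $2\lambda$ at infinity, so it has a minimizer.

Let $\hat\theta\ne0$ be any minimizer, $\pi$ an optimal plan for it, and $u=\hat\theta/\|\hat\theta\|$. Let $P$ project onto $u^\perp$, and put
$$
E=\{\|x-y\|<2\lambda,\ \|P(x-y)\|\ge r_-\}.
$$
By Lemma 5(a), $2\lambda-L(\hat\theta)\le\pi(E)(2\lambda-r_-)+2\lambda d^{-9}$. Hence $\pi(E)\ge0.66$, and the inlier pairs in $E$ have mass at least $0.4$.

Translating $y$ in the direction $-u$ cannot decrease the cost of $\pi$. The one-sided derivative gives
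$$
\int_{\|x-y\|<2\lambda}\frac{\langle u,y-x\rangle}{\|x-y\|}\,d\pi\le0.\tag{8}
$$
On $E$, we have $|\langle u,y-x\rangle|\le(4\lambda^2-r_-^2)^{1/2}\le C\Delta$. We use this for the outliers. For the inliers, write
$$
\langle u,y-x\rangle=\|\hat\theta\|+\langle u,y-\hat\theta\rangle-\langle u,x\rangle.
$$
The last two terms have absolute integral at most $C$, because the inliers' empirical second-moment matrix has norm at most $C$ w.h.p. Thus (8) implies
$$
\frac{0.4\|\hat\theta\|}{2\lambda}\le\frac{C(1+\hat\eta\Delta)}{r_-}+d^{-9}.
$$
Since $\hat\eta\le\eta+C/d$ and $\Delta\le\sqrt{2d}$, we conclude that $\|\hat\theta\|\le C(1+\eta\Delta)$. This is (ii).

For the corollary, part (i) gives an error at least $\ell^4/C$ whenever $d^2\le n\le(\eta d^{1/4}/\ell^2)^d$. Part (ii) gives a bounded error at $n=\lceil(d\ell^2)^{d/4}\rceil$. $\square$

### A.4 Proof of Theorem 3

*Lower bound.* We may assume that $\rho$ is not constant on $(0,\infty)$, since otherwise $\mathcal E=\infty$. Put $r_1=1.1\sqrt d$ and
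$$
\omega=\sup_{r\ge r_1}\{\rho(r+1)-\rho(r)\},\qquad g(r)=(\rho(r_1)-\rho(r))_+,\qquad\Gamma=\int g(\|y\|)\,d\gamma.
$$
Then $\omega+\Gamma>0$, and
$$
\rho(r')-\rho(r)\le g(r)+\omega(r'-r+1)\qquad(r'\ge r).\tag{9}
$$
The spherical average of $e^{\langle a,v\rangle}$ increases with $\|v\|$. Hence $\gamma(B(a,r))/\gamma(B_r)$ is nondecreasing in $r$. Writing $g$ as a mixture of indicators of intervals $[0,r]$ with $r\le r_1$, we get
$$
\int g(\|x-y\|)\,d\gamma_\theta(y)\le2\Gamma\,\gamma_\theta(B(x,r_1)).\tag{10}
$$
Let $\delta=\alpha\sqrt\eta\,d^{1/4}$ with $\alpha$ small. For large $d$, $\delta\ge\ell+1$.

Since $n\le e^{d/C}$, w.h.p. all inliers have norm between $0.95\sqrt d$ and $1.05\sqrt d$. W.h.p. only a negligible fraction of them have $|x_1|>\ell$. By (F1) and (10), for every $\theta\in B_\delta$ and every plan, the inliers contribute a negligible multiple of $\Gamma$ to $\int g\,d\pi$.

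*Case 1: $\Gamma>d^2\omega$.* Place all outliers at $z=\sqrt d\,e_1$. The preceding bound also applies to $z$. So on $B_\delta$, $L$ is at least $\rho(r_1)$ minus a negligible multiple of $\Gamma$. The product coupling gives
$$
L(z)\le\rho(r_1)-\hat\eta\Gamma+C\omega\sqrt d,
$$
which is strictly smaller.

*Case 2: $\Gamma\le d^2\omega$.* Choose $r^*\ge r_1$ with $\rho(r^*+1)-\rho(r^*)\ge\omega/2$. Place all outliers at $z=ae_1$, where $a>0$ and $\sqrt{a^2+d}=r^*+1+2\delta$. Put $\tau=15\delta$ and $h=10\tau^2/\sqrt d=2250\alpha^2\eta\le1$.

Fix $\theta\in B_\delta$ and $\pi\in\Pi(\mu_n,\gamma_\theta)$. We build a cheaper plan for $\theta+\tau e_1$. Write $y=\theta+\varrho w$, with $\varrho>0$ and $\|w\|=1$.

The density $p$ of $\varrho$ satisfies $p'/p=(d-1)/r-r$, so $\int|p'(r)|(1+|r-\sqrt d|)\,dr\le C$. A maximal coupling therefore provides $\varrho'$ with density $p$ such that $D=|\varrho'-(\varrho-h)|$ obeys
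$$
\mathbb P(D>0)+\mathbb ED\le Ch.
$$
Generate $\varrho'$ from $\varrho$ and independent randomness, and set
$$
y'=\theta+\tau e_1+\varrho'w,\qquad y''=y+\tau e_1-hw.
$$
Then $(x,y')$ couples $\mu_n$ with $\gamma_{\theta+\tau e_1}$, and $\|y'-y''\|=D$. By data processing, the entropy has not increased.

Outside a negligible set, inlier pairs satisfy
$$
\varrho\ge0.9\sqrt d,\qquad\langle w,x-\theta\rangle\le0.4\sqrt d,\qquad|x_1-y_1|\le3\tau.
$$
The second inequality uses (F3) and $f\le n$. For these pairs,
$$
\|x-y''\|^2-\|x-y\|^2\le-h\sqrt d+6\tau^2+(\tau+h)^2\le0.
$$
By (9), their cost increases only when $D>0$, and then by at most $g+\omega(D+1)$.

For outlier pairs, note that $\sqrt{(a-\tau)^2+d}\le\sqrt{a^2+d}-0.4\tau$. By (F1), outside a negligible set, $\|z-y\|\ge r^*+1$ and $\|z-y'\|\le r^*$. The cost of these pairs falls by at least $\omega/2$. By (10), the outliers too contribute a negligible multiple of $\Gamma$ to $\int g\,d\pi$.

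On the exceptional pairs, the cost increases by at most $g+\omega(\tau+D+2)$. The total change is thus at most
$$
-\hat\eta\omega/2+Ch\omega+e^{-\ell^2/C}(\Gamma+\tau\omega)\le-\eta\omega/8,
$$
for $\alpha$ small and $d$ large. This bound is uniform in $\pi$, so $L(\theta+\tau e_1)<L(\theta)$. No minimizer lies in $B_\delta$.

*Upper bound.* Take $\rho(r)=1\{r^2>2d\}$ and $\varepsilon=\infty$. Then
$$
1-L(\theta)=\int\mu_n(B(y,\sqrt{2d}))\,d\gamma_\theta(y),
$$
which is positive, continuous and vanishes at infinity. By (F2), the inliers contribute $(1-\hat\eta)F(\theta)+O(d^{-1/2})$, uniformly in $\theta$, where $F(\theta)=\mathbb P(\|\sqrt2Z+\theta\|^2\le2d)$. The outliers contribute between $0$ and $\hat\eta$. Every minimizer therefore satisfies
$$
F(0)-F(\hat\theta)\le\frac\eta{1-\eta}+\frac C{\sqrt d}\le0.4.
$$
The Berry–Esseen theorem gives, uniformly in $\theta$,
$$
F(\theta)=\Phi\Big(-\frac{\|\theta\|^2}{\sqrt{8d+8\|\theta\|^2}}\Big)+O(d^{-1/2}),
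$$
where $\Phi$ is the standard normal distribution function. Hence $\|\hat\theta\|^2\le C\eta\sqrt d$. $\square$

### A.5 Proof of Theorem 4

Choose $T\ge4$ so that, w.h.p., $n$ standard Gaussian points lie in $B_{T/4}$. Choose $a\le1/(6\sqrt n)$ so small that, w.h.p., their mutual distances exceed $a\sqrt d$. Step 2 imposes one more smallness condition on $a$, depending only on $n$ and $d$.

Put $K=\lfloor n/2\rfloor$, and let $R$ be a large multiple of $a$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ with $n,d,T,a$ fixed.

*Step 1: a sparse set containing all small patterns.* A *track* is the set of points of $a\mathbb Z^d$ within $a\sqrt d/2$ of a segment with lattice endpoints and length in $[R^{1/4},2R^{1/4}]$. A track has at least $R^{1/4}$ points. We claim that, for large $R$, there are symmetric sets $A_1,A_2\subset a\mathbb Z^d$ with two properties:

- **(S)** Every set of diameter at most $T$ contains at most $K$ points of $A_1$ and at most $n$ points of $A_2$.
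- **(U)** For all $v_1,\dots,v_n\in a\mathbb Z^d$, every track contains a point $k$ such that $k-v_i\in A_1$ for $i\le K$, and $k-v_i\in A_2$ for $i\le n$.

Identify lattice points modulo $R\mathbb Z^d$ and sign. Mark each class by a fair coin toss, in two independent rounds. Let $A_1$ consist of the points $v$ marked in the first round for which $B(v,T)$ contains at most $K$ such marks. Define $A_2$ from the second round, with $n$ in place of $K$. Then (S) holds.

Fix a track and $v_1,\dots,v_n$. Discard the $O(1)$ points $k$ of the track for which some $2k-v_i-v_j$ is within $T$ of $R\mathbb Z^d$. For each remaining $k$, consider the following event. In the first round, the marked points within $T$ of $\{k-v_i:i\le K\}$ are exactly those congruent modulo $R\mathbb Z^d$ to a member of that set; and the same holds in the second round for $\{k-v_i:i\le n\}$.

This event gives the conclusion of (U). It prescribes $O(1)$ tosses consistently, so its probability is bounded below independently of $R$. Each toss enters $O(1)$ of these events, so a fixed fraction of them are mutually independent. The probability that all fail is at most $\exp(-R^{1/4}/O(1))$. Modulo the period, there are only $R^{O(1)}$ choices of the track and the $v_i$. A union bound proves the claim.

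*Step 2: the transport value.* Let $A$ be the union of the closed cubes of side $a$ centred at the points of $(A_1\cap B_R)\cup(A_2\setminus B_R)$. By (S), $\sup_v\gamma_v(A)\le C_dna^d$, where $C_d$ depends only on $d$. We require this to be at most $n^{-2}$.

Let $L_0$ be the loss for the cost $1+1_A$ with $\varepsilon=0$. Then
$$
L_0(\theta)=1+\gamma_\theta(Y),\qquad Y=\bigcap_{i=1}^n(X_i+A).\tag{11}
$$
Indeed, points of $Y$ cost $2$ under any plan. The union of the sets $X_i+A$ has mass at most $1/n$, so each of its points can be sent to a cheapest observation without exceeding any capacity. All other points cost $1$ wherever they are sent.

*Step 3: locating the minimum.* Put $b=C(\eta+\sqrt{d/n})$, so that $6a\sqrt d\le b$. By (F2) and $\hat\eta\le\eta+C/\sqrt n$, w.h.p.
$$
\#\{\text{inliers with }\langle u,X_i\rangle\le b\}>n/2\quad\text{for every unit vector }u.\tag{12}
$$

Let $\|y\|\le R-2b$. By (12) in the direction $-y$, more than $K$ inliers satisfy
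$$
\|y-X_i\|^2\le(R-b)^2+T^2\le(R-b/2)^2.
$$
The corresponding points $y-X_i$ lie in distinct cubes, whose centres belong to $B_R$ and are within $T$ of each other. By (S), $y\notin Y$. Thus
$$
L_0(0)-1\le\exp\{-R^2/2+2bR+o(R)\}.\tag{13}
$$

Now let $\|\theta\|\ge6b$ and $u=\theta/\|\theta\|$. Take a segment of length $1.5R^{1/4}$, orthogonal to $u$, starting at $\max(R+3b,\|\theta\|)\,u$. Rounding its endpoints to the lattice defines a track.

Fix an offset $w\in[-a/2,a/2)^d$, and let $v_i$ be a lattice point nearest to $X_i-w$. For the inliers counted in (12), every $k$ in the track satisfies $\langle u,k-v_i\rangle>R$. There are at most $K$ other observations, and we number them first. By (U), some $k$ in the track has $k+w\in Y$.

For large $R$, this point is within $R-2.5b$ of $\theta$. Since $w$ was arbitrary, $Y\cap B(\theta,R-2.5b)$ has volume at least $a^d$. Therefore
$$
L_0(\theta)-1\ge\exp\{-R^2/2+2.5bR-O(1)\}.\tag{14}
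$$
The estimates (13) and (14) are uniform in $\theta$, in the outliers, and in $\eta\le1/4$. Fix $R$ so large that
$$
\inf_{\|\theta\|\ge6b}L_0(\theta)\ge L_0(0)+e^{-R^2/2}.\tag{15}
$$

*Step 4: a continuous metric.* For $M>0$, put
$$
\chi(v)=(1-M\operatorname{dist}(v,A))_+,\qquad\tilde c(v)=\min\{M\|v\|,\,1+\chi(v)\}.
$$
The function $1+\chi$ is even, $M$-Lipschitz, and takes values in $[1,2]$. It follows that $\tilde c$ is subadditive and defines a metric.

Since every plan has density at most $n$, the loss for $(\tilde c,\varepsilon)$ differs from $L_0$ by at most
$$
2n\sup_v\gamma_v(\tilde c\ne1+1_A)+\varepsilon\ln n,
$$
uniformly in $\theta$ and in the data. For $M$ large and $\varepsilon$ small, this is less than $e^{-R^2/2}/3$. The loss is Lipschitz in $\theta$. By (15), it has a minimizer and all its minimizers lie in $B_{6b}$.

Finally, divide the cost and the regularization by $M$. The minimizers are unchanged, and $c=\tilde c/M$ lies between $c_\lambda$ and $c_{2\lambda}$ for $\lambda=1/(2M)$. $\square$

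## References

Bai, Y., Wu, X., & Özgür, A. (2023). Information constrained optimal transport: From Talagrand, to Marton, to Cover. *IEEE Transactions on Information Theory*, 69.

Bassetti, F., Bodini, A., & Regazzini, E. (2006). On minimum Kantorovich distance estimators. *Statistics & Probability Letters*, 76.

Bernton, E., Jacob, P. E., Gerber, M., & Robert, C. P. (2019). On parameter estimation with the Wasserstein distance. *Information and Inference*, 8.

Cardoso-Perelló, C., & González-Sanz, A. (2026). Huber-Wasserstein barycenters for robust distribution-valued data. arXiv:2608.13131.

Chen, M., Gao, C., & Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46.

Chérief-Abdellatif, B.-E., & Alquier, P. (2022). Finite sample properties of parametric MMD estimation: Robustness to misspecification and dependence. *Bernoulli*, 28.

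Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., & Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

González-Sanz, A., Nutz, M., & Stromme, A. J. (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

Han, T. S., & Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39.

Jacobs, P. M., Patel, L., Bhattacharya, A., & Pati, D. (2026). Robust simulation based inference through robust optimal transport. arXiv:2605.18741.

Lai, K. A., Rao, A. B., & Vempala, S. (2016). Agnostic estimation of mean and covariance. *FOCS*.

La Vecchia, D., & Liu, H. (2025). E-ROBOT: A dimension-free method for robust statistics and machine learning via Schrödinger bridge. arXiv:2509.11532.

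Ma, Y., Liu, H., La Vecchia, D., & Lerasle, M. (2023). Inference via robust optimal transportation: Theory and methods. arXiv:2301.06297.

Mukherjee, D., Guha, A., Solomon, J., Sun, Y., & Yurochkin, M. (2021). Outlier-robust optimal transport. *ICML*.

Nietert, S., Cummings, R., & Goldfeld, Z. (2022). Outlier-robust optimal transport: Duality, structure, and statistical analysis. arXiv:2111.01361.

Nietert, S., Cummings, R., & Goldfeld, Z. (2023). Robust estimation under the Wasserstein distance. arXiv:2302.01237.

Nietert, S., Goldfeld, Z., Sadhu, R., & Kato, K. (2022). Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS*.

Rigollet, P., & Stromme, A. J. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.

Rogers, C. A. (1963). Covering a sphere with spheres. *Mathematika*, 10.

Tyler, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Annals of Statistics*, 22.
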